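\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{From Constant Bets to Empirical Bernstein LIL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the empirical Bernstein law of the iterated logarithm (LIL) of \citet[Theorem~2]{Orabona26}, with no loss in any constant. The proof is one term-by-term estimate of the series of $\log(1+x)$, followed by Ville's inequality for the constant betting fractions $\pm\alpha,\pm\alpha^2,\dots$
\end{abstract}

\section{LIL Bound through Constant Betting Fractions}

Let $\Psi(x)=x-\log(1+x)$, an increasing bijection of $[0,\infty)$. We begin with the estimates of its inverse that will make the final bound explicit.

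\begin{lemma}
\label{lemma:inverse}
For all $y\geq 0$,
\[
\sqrt{2y}\leq \Psi^{-1}(y)\leq y+\log\left(1+y+\sqrt{2y}\right)\leq y+\sqrt{2y}~.
\]
\end{lemma}
\begin{proof}
Put $r=\sqrt{2y}$ and $x=\Psi^{-1}(y)$. From $\log(1+r)\geq r-r^2/2$ we get $\Psi(r)\leq y$, which is the first inequality. From $1+y+r=1+r+r^2/2\leq e^r$ we get the last inequality, and also $\Psi(y+r)\geq y$. Thus $x\leq y+r$, and so $x=y+\log(1+x)\leq y+\log(1+y+r)$.
\end{proof}

For outcomes $g_1,g_2,\dots\in[-1,1]$ and $\beta\in[-1,1]$, write
\[
M_t=\sum_{i=1}^t g_i,\qquad S_t=\sum_{i=1}^t g_i^2,\qquad W_t(\beta)=\prod_{i=1}^t(1+\beta g_i)~.
\]
Here $W_t(\beta)$ is the wealth of a gambler who has initial capital $1$ and always stakes the signed fraction $\beta$ of what they own. The next theorem bounds this wealth on a whole interval of fractions at once.

\begin{theorem}
\label{thm:constant}
Suppose that $M_t\neq 0$, and set $b=\frac{M_t}{|M_t|+S_t}$. Then, for all $\lambda\in[0,1]$,
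\[
\log W_t(\lambda b)\geq \lambda\, S_t\,\Psi\left(\frac{|M_t|}{S_t}\right)~.
\]
\end{theorem}
\begin{proof}
Since $S_t>0$, we have $|b|<1$ and we can expand the logarithms. For $n\geq 2$ we have $|\lambda g_i|^n\leq \lambda g_i^2$, so
\begin{align*}
\log W_t(\lambda b)
&=\lambda b M_t-\sum_{n\geq 2}\frac{1}{n}\sum_{i=1}^t(-\lambda b g_i)^n
\geq \lambda |b|\,|M_t|-\lambda S_t\sum_{n\geq 2}\frac{|b|^n}{n}\\
&=\lambda\Big(|b|\,(|M_t|+S_t)+S_t\log(1-|b|)\Big)\\
&=\lambda\left(|M_t|-S_t\log\left(1+\frac{|M_t|}{S_t}\right)\right)~.\qedhere
\end{align*}
\end{proof}

The only probabilistic tool is the inequality of \citet{Ville39}: a non-negative martingale $(X_t)$ with $X_0=1$ satisfies $\Prob(\exists t: X_t\geq x)\leq 1/x$ for all $x>0$. Indeed, if $\tau$ is the first time that $X_t\geq x$, then $1=\E[X_{\min(\tau,n)}]\geq x\,\Prob(\tau\leq n)$ for every $n$.

\begin{theorem}
\label{thm:lil}
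Let $g_1,g_2,\dots$ be a martingale difference sequence with values in $[-1,1]$. Fix $\alpha,\delta\in(0,1)$ and $\gamma>1$, and set
\[
A_t=\frac{2\left(\log\gamma+\log\frac{1}{\alpha}+\log\left(1+\sqrt{\alpha S_t/2}\right)\right)^2}{\log\gamma\,\log\frac{1}{\alpha}},
\qquad
L_t=\frac{1}{\alpha}\log\frac{A_t}{\delta}~.
\]
With probability at least $1-\delta$, for all $t$ such that $S_t>0$ (at other times $M_t=0$),
\begin{align*}
|M_t|
&\leq S_t\,\Psi^{-1}\left(\frac{L_t}{S_t}\right)\\
&\leq L_t+S_t\log\left(1+\frac{L_t}{S_t}+\sqrt{\frac{2L_t}{S_t}}\right)
\leq L_t+\sqrt{2S_tL_t}~.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:inverse}, only the first inequality needs a proof. Write $a=\log\frac{1}{\alpha}$, $c=\log\gamma$, and $B_k=\frac{2(c+ka)^2}{ca}$. For each $\beta\in[-1,1]$, the wealth $W_t(\beta)$ is a non-negative martingale starting at $1$. By Ville's inequality and a union bound, the event
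\begin{equation}
\label{eq:event}
W_t(\pm\alpha^k)<\frac{B_k}{\delta}\qquad\text{for all $t$, all $k\geq 1$, and both signs}
\end{equation}
fails with probability at most
\[
\delta\sum_{k\geq 1}\frac{ca}{(c+ka)^2}
\leq\delta\sum_{k\geq 1}\left(\frac{c}{c+(k-1)a}-\frac{c}{c+ka}\right)=\delta~.
\]

Assume \eqref{eq:event} and fix $t$ with $S_t>0$. Since $A_t\geq B_1\geq 8$, we have $L_t\geq 1/\alpha$, and Lemma~\ref{lemma:inverse} gives
\begin{equation}
\label{eq:small}
\sqrt{2S_t/\alpha}\leq S_t\,\Psi^{-1}(L_t/S_t)~.
\end{equation}
So we may suppose that $|M_t|>\sqrt{2S_t/\alpha}$. Take $b$ as in Theorem~\ref{thm:constant}, and let $k\geq 1$ satisfy $\alpha^k\leq|b|<\alpha^{k-1}$. Then
\[
(k-1)a<\log\frac{1}{|b|}=\log\left(1+\frac{S_t}{|M_t|}\right)<\log\left(1+\sqrt{\alpha S_t/2}\right),
\]
so $B_k\leq A_t$. One of the two fractions $\pm\alpha^k$ equals $\lambda b$ for some $\lambda\in(\alpha,1]$. By Theorem~\ref{thm:constant} and \eqref{eq:event},
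\[
\alpha S_t\,\Psi\left(\frac{|M_t|}{S_t}\right)\leq\log W_t(\lambda b)<\log\frac{B_k}{\delta}\leq\alpha L_t~.
\]
Divide by $\alpha S_t$ and apply $\Psi^{-1}$.
\end{proof}

Theorem~\ref{thm:lil} contains the three bounds of \citet[Theorem~2]{Orabona26}, with the same $A_t$. There, the first two bounds appear inside a maximum with $\sqrt{2S_t/\alpha}$, which by \eqref{eq:small} does not change their value. The third is $2L_t+\sqrt{2S_tL_t}$, which is larger than the one above.

The proof of the LIL is now complete. As a supplement, Theorem~\ref{thm:constant} also gives the other result of that paper, the guarantee for its mixture strategy \citep[Theorem~1]{Orabona26}, in one display. Since the strategy does not depend on $\alpha$, this allows $\alpha$ to be chosen after seeing the data.

\begin{theorem}
\label{thm:mixture}
Fix $\gamma>1$. There are stakes $w_i$, depending only on $\gamma$ and $g_1,\dots,g_{i-1}$, such that the wealth $\overline{W}_t=1+\sum_{i=1}^t w_ig_i$ is never negative and, whenever $M_t\neq0$,
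\[
\overline{W}_t\geq\frac{\log\gamma\,\log\frac{1}{\alpha}}{2\left(\log\gamma+\log\frac{1}{\alpha}+\log\left(1+\frac{S_t}{|M_t|}\right)\right)^2}\;e^{\alpha S_t\Psi(|M_t|/S_t)}
\]
for all $\alpha\in(0,1)$. Consequently, Theorem~\ref{thm:lil} holds for all $\alpha\in(0,1)$ on a single event of probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Keep $a$, $b$, $c$ as above, and let $p(\beta)=\frac{c}{2|\beta|\log^2(\gamma/|\beta|)}$ for $0<|\beta|\leq1$. The substitution $x=\log(\gamma/|\beta|)$ shows that $p$ has total mass $\int_c^\infty c\,x^{-2}\,dx=1$. The stakes $w_i=\int_{-1}^1\beta\, W_{i-1}(\beta)p(\beta)\,d\beta$ therefore give $\overline{W}_t=\int_{-1}^1W_t(\beta)p(\beta)\,d\beta\geq0$. Keeping only $\beta=\lambda b$ with $\lambda\in[\alpha,1]$ and using Theorem~\ref{thm:constant},
\[
\overline{W}_t
\geq\int_\alpha^1\frac{c\,W_t(\lambda b)}{2\log^2\frac{\gamma}{\lambda|b|}}\,\frac{d\lambda}{\lambda}
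\geq\frac{ca}{2\log^2\frac{\gamma}{\alpha|b|}}\;e^{\alpha S_t\Psi(|M_t|/S_t)},
\]
which is the stated bound.

For a martingale difference sequence, Ville's inequality gives $\overline{W}_t<1/\delta$ for all $t$, with probability at least $1-\delta$. On this event, take any $\alpha$ and any $t$ with $S_t>0$. If $|M_t|\leq\sqrt{2S_t/\alpha}$, use \eqref{eq:small}. Otherwise, the factor in front of the exponential is at least $1/A_t$, so $S_t\Psi(|M_t|/S_t)\leq L_t$.
\end{proof}

\section{History of the Ideas in this Note}

Apart from the factor $2$ saved in the last bound, Theorems~\ref{thm:lil} and~\ref{thm:mixture} come from \citet{Orabona26}, a report dated January 2018 and posted in 2026. So do the fraction $b$ and the density $p$. Densities of this kind go back to \citet{Robbins70} and \citet{Balsubramani14}. Orabona traces his argument to \citet{RakhlinS17} and to the short sub-Gaussian proof of \citet{Koolen17}. His method was developed further by \citet{JunO19} and \citet{OrabonaJ24}, and then by \citet{AgrawalR26}. The last two papers reach the sharp asymptotic constant of the LIL through longer regret analyses of continuous mixtures. That constant is not a goal here.

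Orabona's proof bounds the mixture wealth by a change of measure, and then takes four analytic steps. It bounds $\log(1+\beta x)$ from below by a quadratic in $x$, an inequality also found in \citet{FanGL15}. It maximizes the result over $\beta$ by computing a convex conjugate. It uses concavity to pass to the endpoint $\alpha b$, and a further monotonicity argument to extract the factor $\alpha$. In Theorem~\ref{thm:constant}, the inequality $|\lambda g|^n\leq\lambda g^2$ does the work of all four steps, and we never need to know that $b$ maximizes anything. In Theorem~\ref{thm:lil}, a telescoping sum takes the place of the mixture, the integral of the prior, and the change of measure. Lemma~\ref{lemma:inverse} takes the place of an estimate for the Lambert function, quoted there from \citet{Chatzigeorgiou13}.

The other established route is a union bound over geometric epochs, which goes back to \citet{DarlingR67}. It was developed as ``stitching'' by \citet{HowardRMS21}, who obtain an empirical Bernstein LIL with it. Closest in form to Theorem~\ref{thm:lil} is \citet[Theorem~3.1]{WhitehouseWR23}, which covers general sub-$\psi$ processes. These proofs cut the range of the variance process into epochs above a chosen minimum, optimize a linear boundary in each epoch, and bound the resulting broken line by a curve. In the present setting they also need the inequality of \citet{FanGL15} as an input. The union bound in \eqref{eq:event} is the same classical device. However, it is indexed by the bets themselves, so there is no minimum variance to choose, no optimization within epochs, and no broken line to bound. Geometric grids of this sort are familiar for learning rates in online learning, for example in \citet{KoolenvE15} and, with inverse-square weights, in \citet{vanErvenK16}.

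The two elementary estimates have precedents too. The series of $-\log(1-x)-x$ is compared term by term, to prove a scaling inequality, in \citet[Lemma~B.1]{MartinezTaboadaR25}. The upper bounds of Lemma~\ref{lemma:inverse} are known; \citet{KaufmannK21} derive them from a variational formula for the inverse.

What this note contributes is the shortened argument. It estimates the series directly at $\lambda b$, so that approximating the logarithm, tuning the bet, and rounding it become a single step. It then observes that the fractions $\pm\alpha^k$ with thresholds $B_k/\delta$ reproduce the constant $A_t$ exactly.

\end{document}
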